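# On the Logical Complexity of Local Product Structure in Conditional Independence Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kennedy and Balakrishnan (2026) derive Neyman orthogonality from pathwise differentiability under a local product structure, and they ask for systematic ways to construct the coordinate submodels that this condition requires. We determine how hard the problem is in models defined by finitely many conditional independences, at a truth with a positive, piecewise polynomial density. For a weighted mean with a scalar nuisance, local product structure is $\Sigma^1_1$-complete. For the expected conditional covariance, with two regression functions as the nuisance, it is $\Pi^1_2$-complete. In each case hardness occurs in one specially constructed model, at one distribution, as the outcome ranges over the cosine transforms of one coordinate. Thus no algorithm can check the condition, even with an oracle for the halting problem. We also show that submodels moving only the target can exist although none of them has a computable, or even hyperarithmetical, score.

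## 1 Introduction

Double/debiased machine learning (Chernozhukov et al., 2018) is built on Neyman orthogonal estimating functions, and these are usually found by computing an influence function. Chen, Kennedy and Balakrishnan (2026), henceforth CKB, explain why this works. Revisiting van der Laan and Robins (2003), they show that a smooth, correctly specified estimating function which evaluates to an influence function is Neyman orthogonal, provided the target and the nuisance have a *local product structure*. This means that each can be moved, with the other fixed to first order, along a regular submodel.

CKB construct such submodels by hand for the average treatment effect and the partially linear model, and leave the development of systematic constructions open. One might expect these to exist, since much of the calculus of influence functions has been automated (Carone et al., 2019; Luedtke, 2024). Conditional independence models are a natural test case, because they have finite descriptions and each constraint has a simple linearization.

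We show that local product structure in these models is exactly as hard as the form of its definition permits. Fix a model and a piecewise polynomial truth, and let the outcome be the $j$th cosine transform of one coordinate. For a weighted mean with a scalar nuisance, the possible sets of $j$ at which the condition holds are precisely the $\Sigma^1_1$ sets (Theorem 1). For the expected conditional covariance they are precisely the $\Pi^1_2$ sets (Theorem 2). So the quantifiers "for every direction there is a submodel" cannot in general be replaced by anything logically simpler. Even when the submodels exist, it may be impossible to compute a score for them (Corollary 1). The conclusions of both directions of the equivalence inherit this difficulty (Corollary 2). The models are built for the purpose, and we make no claim about typical distributions.

The closest earlier results concern implication between conditional independences. Li (2023) and Kühne and Yashfe (2022) proved that implication is undecidable for discrete variables, using functional dependences that a positive density excludes. Gaussian conditional independence models can be singular (Drton and Xiao, 2010) and can encode real polynomial equations (Boege, 2022), but semialgebraic questions about them are decidable. We borrow from this work the idea of encoding algebra in independences, and apply it to scores. In semiparametric theory, Phung and Shpitser (2026) study Markov models by intersecting the tangent spaces of the individual constraints. That description is of first order, whereas our obstructions are of second order. Graham and Rotnitzky (2026) give ill-posed problems in which orthogonality holds and pathwise differentiability fails.

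The proof has two parts. We first show that conditional independences can impose any finite system of homogeneous linear and quadratic operator equations on a score. We then show that such equations can force an infinite computation to return to marked instructions infinitely often. Recurrence of this kind is a standard source of high undecidability (Harel, 1986).

## 2 Background

Throughout, $Z=(X_0,\dots,X_d)$ takes values in $[0,1]^{d+1}$ with $d\ge2$, and densities are taken with respect to Lebesgue measure. We write $\mathbb E_t$ for expectation under $P_t$, and $p_C$ for the marginal density of $X_C=(X_c)_{c\in C}$.

### 2.1 Regular Submodels and Local Product Structure

A *regular submodel* of $\mathcal P$ through $P_0$, with score $s\in L_2^0(P_0)$, is a family $\{P_t:|t|<\epsilon\}\subset\mathcal P$ satisfying
$$\sqrt{p_t}=\sqrt{p_0}\,(1+ts/2)+o(t)\quad\text{in }L_2 .$$
For bounded $f$, the derivative of $\mathbb E_t f$ at zero is then $\mathbb E_0[fs]$. A function $\varphi\in L_2^0(P_0)$ is an *influence function* of $\beta:\mathcal P\to\mathbb R$ if $\beta(P_t)$ has derivative $\mathbb E_0[\varphi s]$ along every regular submodel. If one exists, $\beta$ is *pathwise differentiable*.

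Let $\eta:\mathcal P\to\mathcal V$ be a nuisance with values in a normed space. In our problems every direction in $\mathcal V$ is admissible. The *velocity* of a submodel is the derivative of $(\beta(P_t),\eta(P_t))$ in $\mathbb R\times\mathcal V$ at zero, when it exists.

**Definition 1 (Local product structure; CKB, Assumption 1).** Local product structure holds at $P_0$ if there is a regular submodel with velocity $(1,0)$ and, for each $h\in\mathcal V$, one with velocity $(0,h)$. These are the $\beta$-coordinate and $\eta$-coordinate submodels.

The parameters are *locally variation independent* if the attainable values of $(\beta,\eta)$ contain a neighborhood of $(\beta_0,\eta_0)$. An estimating function $m$ is *correctly specified* if $\mathbb E_P[m(Z;\beta(P),\eta(P))]=0$ on $\mathcal P$. It is *Neyman orthogonal* if all directional derivatives of $\eta\mapsto\mathbb E_0[m(Z;\beta_0,\eta)]$ vanish at $\eta_0$.

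Call $m$ an *influence moment* if it is correctly specified, is Fréchet differentiable into $L_2(P_0)$ at $(\beta_0,\eta_0)$, and equals a bounded influence function there. We use the following case of Theorem 2 of CKB. If local product structure holds along submodels with bounded scores and $p_t\le2p_0$, then every influence moment is Neyman orthogonal and has $G:=\mathbb E_0[\partial_\beta m]=-1$. The bound on $p_t$ supplies their second moment condition.

We will also differentiate conditional expectations along arbitrary regular submodels.

**Lemma 1 (Differentiating conditional expectations).** Let $X_C$ be uniform under $P_0$, let $i\notin C$, and let $f$ be bounded with $\mathbb E_0f(X_i)=0$. Along a regular submodel with score $s$, put
$$U_t^{i,C}f=\sqrt{p_{t,C}}\,\{\mathbb E_t[f(X_i)\mid X_C]-\mathbb E_tf(X_i)\}.$$
Then $U_t^{i,C}f\to\mathbb E_0[f(X_i)\mid X_C]$ in $L_2$. If this limit is zero, then
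$$t^{-1}U_t^{i,C}f\to\mathbb E_0[f(X_i)s\mid X_C]-\mathbb E_0[f(X_i)s]\quad\text{in }L_2.$$
(Proof in Appendix A.1.)

### 2.2 Conditional Independence Models and Two Estimation Problems

**Definition 2 (Explicit pair).** A pair $(\mathcal P,P_0)$ is *explicit* if:

1. $\mathcal P$ consists of all densities satisfying a finite list of statements $X_a\perp X_b\mid X_C$ with $|C|\le2$.
2. $P_0\in\mathcal P$ has a continuous density with values in $[1/2,3/2]$. On each region where the coordinates have a fixed order, this density is a polynomial with rational coefficients.

Let $e_n(x)=\sqrt2\cos(\pi nx)$ for $n\ge1$. Given $j\ge1$, define an outcome $Y=e_j(X_2)$ and a treatment $D=e_1(X_0)$. The $j$th *scalar problem* is
$$\beta(P)=\mathbb E_P[\{1+e_1(X_1)\}Y],\qquad\eta(P)=\mathbb E_P[Y]\in\mathbb R .$$
The $j$th *regression problem* is
$$\beta(P)=\mathbb E_P[\mathrm{Cov}_P(D,Y\mid X_1)],\qquad\eta(P)=(\eta_D,\eta_Y)\in L_\infty[0,1]^2 .$$
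Here $\eta_D$ and $\eta_Y$ are the regressions of $D$ and $Y$ on $X_1$, set to zero where the density of $X_1$ vanishes.

### 2.3 The Analytical Hierarchy

We use standard facts from Rogers (1967, Chapter 16). A relation is *arithmetical* if it is built from a decidable one by finitely many quantifiers over integers. This covers tests formed from computable numbers by finitely many limits and suprema. A relation is $\Sigma^1_1$ if it has the form "there is a sequence of integers such that an arithmetical relation holds". Complements of $\Sigma^1_1$ sets are $\Pi^1_1$, and sets in both classes are *hyperarithmetical*.

A set $I$ of positive integers is $\Pi^1_2$ if
$$I=\{j:(j,\alpha)\in\mathcal A\text{ for every binary sequence }\alpha\}\tag{1}$$
for some $\Sigma^1_1$ relation $\mathcal A$. Each of $\Sigma^1_1$ and $\Pi^1_2$ contains *complete* sets, to which every set in the class computably reduces. Such sets are not $\Pi^1_1$, so they are not arithmetical.

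Write $\alpha|k$ for the first $k$ terms of $\alpha$. Every $\Sigma^1_1$ relation has a decidable predicate $\rho$ for which
$$(j,\alpha)\in\mathcal A\iff\text{for some binary sequence }\omega,\ \rho(j,\alpha|k,\omega|k)\text{ holds for infinitely many }k.\tag{2}$$
To see this, start from the usual normal form $\exists f\,\forall n\,\rho_0(j,\alpha|n,f|n)$ and code $f$ as $\omega=0^{f_1}1\,0^{f_2}1\cdots$. Let $\rho$ say that $\omega|k$ ends in $1$ and that all prefixes of the finite sequence it codes pass $\rho_0$.

We code an element of $L_2$ by a sequence of rational step functions whose $n$th term is within $2^{-n}$ of it. The element is computable, or hyperarithmetical, if it has a code of that kind.

**Lemma 2 (Upper bounds).** For any explicit pair, the set of $j$ for which local product structure holds is $\Sigma^1_1$ in the scalar problem and $\Pi^1_2$ in the regression problem. (Proof in Appendix A.2.)

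### 2.4 Operator Equations

The functions $e_n$ form an orthonormal basis of $L_2^0[0,1]$. We identify a Hilbert–Schmidt operator on this space with its kernel, which integrates to zero in each argument. The operator $f\otimes g$ has kernel $f(x)g(y)$. Let
$$K=\sum_{n\ge1}(\pi n)^{-2}e_n\otimes e_n,\qquad K(x,y)=\frac{x^2+y^2}{2}-\max(x,y)+\frac13 .$$
This is the Neumann Green's operator. It is injective, with simple positive eigenvalues. The kernels of $K$ and $K^2$ are continuous, bounded by $1/3$, and rational polynomials on each side of the diagonal.

A *system* has finitely many operator unknowns, including a distinguished one $Q$, and finitely many equations of the forms $A=B$ and $AB=A'B'$. Each letter is a *linear term*, built from $0$ and the unknowns by sums, adjoints and left multiplication by $K$. Linear terms include positive integer multiples and $AK=(KA^*)^*$. A solution is *bounded* if every unknown has a bounded kernel.

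Finally, if $(X_a,X_b)$ is uniform under $P_0$, each $s\in L_2(P_0)$ defines a Hilbert–Schmidt operator $S_{ab}$ by
$$\langle f,S_{ab}g\rangle=\mathbb E_0[f(X_a)g(X_b)s].$$
Note that $S_{ba}=S_{ab}^*$.

## 3 The Complexity of Local Product Structure

### 3.1 Conditional Independences Impose Operator Equations

**Proposition 1 (Realizing a system).** Every system has an explicit pair $(\mathcal P,P_0)$, and an assignment of a pair of coordinates to each unknown, with the following properties. Each assigned pair is uniform under $P_0$, and $Q$ is assigned $(1,2)$.

1. For every regular submodel, the operators $S_{ab}$ at the assigned pairs solve the system.
2. Every bounded solution gives densities $p_t=p_0+tp'+t^2p''$ in $\mathcal P$ for small $t$, with $p',p''$ bounded, under which $(X_1,X_2)$ has density $1+tQ(x_1,x_2)$. These densities do not depend on $x_0$, and no statement involves $X_0$.
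3. Every density depending only on $(x_0,x_1,x_2)$ belongs to $\mathcal P$.

*Proof.* Call an unknown or its adjoint a *literal*. Name each subterm by a new unknown, and represent $0$ by an unknown $O$ with $O=O+O$. This preserves bounded solutions. We may therefore assume that every equation reads
$$AB=A'B',\qquad A=B,\qquad A=B_1+B_2,\qquad\text{or}\qquad A=KB,$$
with all letters literals.

**The model.** Apart from $X_0$, each coordinate will be a *signal* or a *probe*. Some ordered pairs of signals are *labelled* by literals, and reversing a pair replaces its label by the adjoint. Some probe–signal pairs $(a,c)$ are *linked* by an operator $L_{ac}\in\{K,K^2\}$. A *gate* $(a,b;C,C')$, with $C\cap C'=\emptyset$, consists of the two statements
$$X_a\perp X_b\mid X_C,\qquad X_a\perp X_b\mid X_{C'} .$$
The model is defined by the gates created in the following steps.

* *Step 1.* For each literal $A$, create a signal $i_A$. Label $(i_A,i_{A^*})$ by $A$ and assign this pair to $A$. Number the coordinates so that $i_Q=1$ and $i_{Q^*}=2$.
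* *Step 2.* For each equation $AB=A'B'$, create signals $a,b,c,c'$ and the gate $(a,b;\{c\},\{c'\})$. Label $(a,c),(c,b),(a,c'),(c',b)$ by $A,B,A',B'$.
* *Step 3.* Write each linear equation as $A=\sum_lH_lB_l$, with one or two terms and each $H_l$ equal to the identity or $K$. Create a probe $a$, signals $b,c',c_l$, and the gate $(a,b;\{c_l\}_l,\{c'\})$. Label $(c',b)$ by $A$ and $(c_l,b)$ by $B_l$. Set $L_{ac'}=K$ and $L_{ac_l}=KH_l$.
* *Step 4.* For each ordered pair $(x,y)$ listed with a label $A$ in Step 2 or 3, label $(i_A,y)$ by $A$. Create probes $a,a'$ and the gates $(a,y;\{x\},\{i_A\})$ and $(a',i_A;\{y\},\{i_{A^*}\})$. Link each probe by $K$ to the two conditioning variables of its gate.

No pair receives conflicting labels, since $i_A$ determines $A$. We will use two further features of the construction.

* (F1) For each gate $(a,b;C,C')$, the pair $(a,b)$ is neither labelled nor linked, and no statement of another gate involves both $a$ and $b$.
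* (F2) Two members of a conditioning set are never labelled, linked, or the pair $(a,b)$ of a gate.

Let $\varepsilon$ be the reciprocal of the number of links, and put
$$p_0=1+\varepsilon\sum_{\text{links}}L_{ac}(x_a,x_c).$$
Then $|p_0-1|\le1/3$. Integrating out the probes shows that $X_0$ and the signals are independent and uniform. Part 2, applied to the zero solution, will show that $P_0\in\mathcal P$.

**Part 1.** Let $f,g$ be bounded with integral zero. A statement $X_a\perp X_b\mid X_C$ gives
$$\mathrm{Cov}_t(f(X_a),g(X_b))=\langle U_t^{a,C}f,\,U_t^{b,C}g\rangle .\tag{3}$$
The left side is the same for both statements of a gate.

For a gate from Step 2, divide (3) by $t^2$. By Lemma 1 the limit is $\langle S_{ca}f,S_{cb}g\rangle$. Hence
$$S_{ac}S_{cb}=S_{ac'}S_{c'b}.\tag{4}$$
For any other gate, $a$ is a probe and $\mathbb E_0[f(X_a)\mid X_C]=\varepsilon\sum_{c\in C}(L_{ac}f)(X_c)$. Dividing (3) by $t$ and using Lemma 1 gives
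$$\sum_{c\in C}L_{ac}S_{cb}=\sum_{c\in C'}L_{ac}S_{cb}.\tag{5}$$

Since $K$ is injective, it can be cancelled from the left of (5). This is the usual completeness argument for instruments (Newey and Powell, 2003). The gates of Step 4 now give $S_{xy}=S_{i_Ay}=S_{i_Ai_{A^*}}$, so all pairs with the same label carry the same operator. For Steps 2 and 3, (4) and (5) then become the equations of the system.

**Part 2.** We use an additive interaction expansion in the style of Lancaster (1969). Given a bounded solution, put $\kappa_{xy}=tA$ on each pair labelled $A$, and $\kappa_{ac}=\varepsilon L_{ac}$ on each link. For each gate put
$$\kappa_{ab}=\sum_{c\in C}\kappa_{ac}\kappa_{cb}=\sum_{c\in C'}\kappa_{ac}\kappa_{cb},$$
where the products are compositions of operators. The two sums agree by the equations of the system in Steps 2 and 3, and identically in Step 4. For each statement define
$$\chi_{a,b,C}=\Big\{\sum_{c\in C}\kappa_{ac}(x_a,x_c)\Big\}\Big\{\sum_{c\in C}\kappa_{cb}(x_c,x_b)\Big\}-\kappa_{ab}(x_a,x_b).$$
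This integrates to zero over $x_a$, over $x_b$, and over $x_C$. In the last integral, the cross terms with distinct conditioning variables vanish and the others sum to $\kappa_{ab}$. Counting each unordered pair once, set
$$p_t=1+\sum_{\text{pairs}}\kappa+\sum_{\text{statements}}\chi .$$
This is a quadratic polynomial in $t$ with bounded coefficients, and it equals $p_0$ at zero. It integrates to one and is positive for small $t$.

Fix a statement and integrate out all coordinates outside $\{a,b\}\cup C$. By (F1), the terms $\chi$ of other gates vanish. The term $\chi_{a,b,C'}$ vanishes because all of $C'$ is integrated out. By (F2), what remains is
$$1+\kappa_{ab}+\sum_{c\in C}(\kappa_{ac}+\kappa_{cb})+\chi_{a,b,C}
=\Big\{1+\sum_{c\in C}\kappa_{ac}(x_a,x_c)\Big\}\Big\{1+\sum_{c\in C}\kappa_{cb}(x_c,x_b)\Big\}.$$
This factorization proves the statement. The first index $a$ of a gate is never $0$, $1$ or $2$, so no term $\chi$ contributes to the marginal of $(X_1,X_2)$. That marginal is therefore $1+tQ$.

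**Part 3.** Under such a density, the first variable $X_a$ of each statement is independent of all other coordinates. ∎

The paths in Part 2 keep the mean of $Y$ and the law of $D$ fixed. The next lemma lets these move as well.

**Lemma 3 (Completing a submodel).** In Proposition 1, suppose there is a bounded solution with $Q=h\otimes e_j$. Let $c\in\mathbb R$ and let $w$ be bounded on $[0,1]^2$. Then there is a regular submodel with bounded score and densities uniformly within $O(t)$ of $p_0$, under which $X_1$ is uniform and
$$\mathbb E_t[Y\mid X_1]=t\{h(X_1)+c\}+O(t^2),\qquad\mathbb E_t[D\mid X_1,X_2]=t\,w(X_1,X_2).$$
The remainder is uniform. (Proof in Appendix A.3.)

### 3.2 Operator Equations Express Recurrence

Write $h_n=\langle h,e_n\rangle$. Call a binary sequence $\alpha$ *compatible* with $h$ if, for all $n\ge1$,
$$\alpha_n=1\ \Rightarrow\ |h_n|\le4|h_{n+1}|,\qquad\alpha_n=0\ \Rightarrow\ |h_n|\ge4|h_{n+1}| .$$
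Every $h$ has a compatible sequence.

**Proposition 2 (Encoding a $\Sigma^1_1$ relation).** For every $\Sigma^1_1$ relation $\mathcal A$ there is a system with the following properties for all $j\ge1$.

1. If a Hilbert–Schmidt solution has $h:=Qe_j\ne0$, then $(j,\alpha)\in\mathcal A$ for some $\alpha$ compatible with $h$.
2. If $h\in L_2^0[0,1]$ is bounded and $(j,\alpha)\in\mathcal A$ for some $\alpha$ compatible with $h$, then there is a bounded solution with $Q=h\otimes e_j$.

*Proof.* **A program.** Programs that increment, decrement and test finitely many nonnegative integer counters can evaluate every decidable predicate (Minsky, 1967). We give such a program a real input register $y$ and two integer buffers. At step $n$, the buffers receive bits $\alpha_n$ and $\omega_n$ through the update $b\mapsto2b+1+\text{bit}$. A buffer that starts at zero thus codes all the bits it has received.

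We allow three further kinds of program line. One copies a buffer into a counter. One branches on $y\ge1$ or $y\le1$, and subtracts one from $y$ in the first case. A *marked* line only passes control to the next line.

Take $\rho$ from (2). The program starts at a marked line $0$, which it never revisits, with $y=\pi^2j^2$ and all counters and buffers zero. By repeated subtraction it finds $\lfloor\pi^2j^2\rfloor$, from which it computes $j$. The branching is unambiguous because $\pi^2$ is irrational. Then, for $k=1,2,\dots$, it copies the buffers, which by then hold at least $k$ bits. It evaluates $\rho(j,\alpha|k,\omega|k)$ and visits a marked line if the answer is yes. No other lines are marked. By (2),
$$(j,\alpha)\in\mathcal A\iff\text{for some }\omega,\text{ marked lines are visited infinitely often.}\tag{6}$$

**A transition relation.** A state $x$ is a real vector listing the line number, the counters, the buffers, $y$, and five more registers $r,\tau,g,u,v$. Declare $(x,x')$ a *transition* if, for some bits $\alpha_\circ,\omega_\circ$, the following hold.

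* (T1) The line number, counters, buffers and $y$ are updated by one step of the program with these bits.
* (T2) $r\ge0$ and $3\le r'-r\le4$. On line $0$, also $r\le4$.
* (T3) $\tau\le1$. On marked lines $\tau'=g$, and on other lines $\tau'=2\tau$.
* (T4) If $\alpha_\circ=1$, then $u=1$ and $|v|\le4$. If $\alpha_\circ=0$, then $v=4$ and $|u|\le1$.

The register $r$ will locate the state in the cosine basis, $\tau$ is a timer reset from $g$, and $u,v$ will read $h$.

Write each counter test as "$=0$" or "$\ge1$". The transitions then form a finite union of polyhedra $\{\ell_{kl}(x,x')\ge0\text{ for all }l\}$, where the $\ell_{kl}$ are affine with integer coefficients. Thus $(x,x')$ is a transition exactly when
$$F(x,x',\sigma):=\prod_k\sum_l\{\ell_{kl}(x,x')-\sigma_l^2\}^2=0$$
for some real vector $\sigma$. We can take $|\sigma|=O(1+|x|+|x'|)$.

Introduce variables $z_0=1,z_1,z_2,\dots$ for the coordinates of $(x,x',\sigma)$, for $r^2$, and for the finitely many intermediate results in evaluating $F$. Their definitions and the condition $F=0$ become a finite list of equations
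$$z_a=z_b+z_c,\qquad z_az_0=z_bz_c .\tag{7}$$
Each $z_a$ is a polynomial in $(x,x',\sigma)$. Let $q$ bound their degrees, and put $N=2^{q+1}$.

**The system.** Take an unknown $M_a$ for each $z_a$. Write $T=M_0$, and write $M[\xi]$ for the unknown belonging to a variable $\xi$. The other unknowns are $Q,W,J,R,E,V$. Impose $KM_a=M_aK$ for all $a$. For each equation in (7), impose $M_a=M_b+M_c$ or $M_aT=M_bM_c$ accordingly. Finally impose
$$KM[r^2]=T,\tag{8}$$
$$W^*W=TT,\qquad NTW=WT,\qquad NM[\xi]W=WM[\xi'],\tag{9}$$
$$J^*J=Q^*Q,\qquad JJ^*=RT,\qquad M[y]JK=TJ,\qquad M[\zeta]J=0,\tag{10}$$
$$EE^*=TT,\qquad M[g]E=TEK,\tag{11}$$
$$TV=M[v]W^*,\qquad M[u]Q=VQ.\tag{12}$$
Here $\xi$ ranges over all registers, and $\zeta$ over the line number, counters and buffers. Each equation has a form allowed in Section 2.4.

**Part 1.** Since $M_a$ commutes with $K$, it is diagonal in the basis $(e_n)$. Write $Te_n=\theta_ne_n$, and call $n$ *active* if $\theta_n\ne0$. For active $n$, the numbers $\langle e_n,M_ae_n\rangle/\theta_n$ solve (7), so they contain a transition $(x_n,x_n')$. By (8) and (T2), $r_n=\pi n$.

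*Active indices propagate.* Let $n$ be active. By (9), $We_n$ has norm $|\theta_n|$. It is an eigenvector of $T$ with eigenvalue $\theta_n/N$, and of $M[\xi]$ with eigenvalue $\theta_n\xi_n'/N$. Any $k$ with $\langle e_k,We_n\rangle\ne0$ is therefore active and has $x_k=x_n'$. By (T2), $3\le\pi(k-n)\le4$, so $k=n+1$. Hence $n+1$ is active, and
$$x_{n+1}=x_n',\qquad We_n=\pm\theta_ne_{n+1}.\tag{13}$$

*The program starts.* By (10), $\|Je_j\|=\|h\|>0$. Choose $n$ with $\langle e_n,Je_j\rangle\ne0$. Then
$$0<\|J^*e_n\|^2=\theta_n\langle e_n,Re_n\rangle,$$
so $n$ is active. The $(n,j)$ entries of the last two equations in (10) give $y_n=\pi^2j^2$ and $\zeta_n=0$. In particular $x_n$ is on line $0$, so $\pi n\le4$ and $n=1$. By (13), every index is active, and $x_1,x_2,\dots$ is an execution of the program on input $j$. Let $\alpha,\omega$ be its bits.

*Marked lines recur.* By (11), the vector $E^*e_n$ has norm $|\theta_n|>0$ and satisfies
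$$KE^*e_n=g_nE^*e_n .$$
All eigenvalues of $K$ are strictly positive, so $g_n>0$. After a last visit to a marked line, $\tau$ would double forever from a positive value, contradicting (T3). Marked lines are thus visited infinitely often, and $(j,\alpha)\in\mathcal A$ by (6).

*The bits are compatible with $h$.* The first equation in (12), with (13), gives $\langle e_n,Vh\rangle=\pm\theta_nv_nh_{n+1}$. Applying the second equation to $e_j$ gives $u_nh_n=\pm v_nh_{n+1}$. Compatibility follows from (T4).

**Part 2.** By (6), choose an execution with bits $\alpha,\omega$ in which marked lines recur. We complete it to a sequence of transitions. Set $r_n=\pi n$. By compatibility, choose $u_n,v_n$ as in (T4) with $u_nh_n=v_nh_{n+1}$.

Let $n^+$ be the first marked step after step $n$. Choose positive integers $k_1<k_2<\cdots$ so large that
$$g_n:=(\pi k_n)^{-2}\le2^{-(n^+-n)} .$$
Starting from $\tau_1=0$, the timer then stays in $[0,1]$.

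All registers are $O(2^n)$. The transitions therefore extend to solutions $z^{(n)}$ of (7) of size $O(2^{qn})$. Put $\theta_n=N^{-n}$ and
$$M_a=\sum_n\theta_nz_a^{(n)}e_n\otimes e_n,\qquad W=\sum_n\theta_n\,e_{n+1}\otimes e_n,$$
$$E=\sum_n\theta_n\,e_n\otimes e_{k_n},\qquad V=\sum_n\theta_nv_n\,e_n\otimes e_{n+1},$$
$$Q=h\otimes e_j,\qquad J=\|h\|\,e_1\otimes e_j,\qquad R=N\|h\|^2e_1\otimes e_1 .$$
The coefficients of each series are $O(2^{-n})$, so all kernels are bounded.

The diagonal equations, including (8), hold entry by entry. Equation (9) follows from $N\theta_{n+1}=\theta_n$ and $x_{n+1}=x_n'$. Equation (10) follows from the initial state. Equation (11) holds because the $k_n$ are distinct and $Ke_{k_n}=g_ne_{k_n}$. Equation (12) follows from $u_nh_n=v_nh_{n+1}$. ∎

**Remark 1 (The role of infinite dimension).** Transitions are closed conditions, whereas recurrence relies on the strict inequality $g_n>0$ with no lower bound. Equation (11) provides it, because the eigenvalues of $K$ approach zero without reaching it. This is what takes the construction beyond the halting problem.

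### 3.3 A Scalar Nuisance

**Theorem 1 (The scalar problem is $\Sigma^1_1$-complete).** A set $I$ of positive integers is $\Sigma^1_1$ if and only if there is an explicit pair for which
$$I=\{j:\text{local product structure holds at }P_0\text{ in the }j\text{th scalar problem}\}.$$
The pair can be chosen so that $\beta$ and $\eta$ are locally variation independent for every $j$, and so that coordinate submodels with bounded scores exist for $j\in I$.

*Proof.* One direction is Lemma 2. For the other, apply Proposition 2 to $\mathcal A=\{(j,\alpha):j\in I\}$, and realize the resulting system by Proposition 1. Along every regular submodel,
$$\dot\beta-\dot\eta=\mathbb E_0[e_1(X_1)Ys]=\langle e_1,S_{12}e_j\rangle .\tag{14}$$

If $j\notin I$, Part 1 of the two propositions gives $S_{12}e_j=0$. Hence $\dot\beta=\dot\eta$ along every regular submodel, and local product structure fails.

If $j\in I$, fix $(b,c)\in\mathbb R^2$ and take $h=(b-c)e_1$. Proposition 2 and Lemma 3, with $w=0$, give a regular submodel with bounded score along which $\dot\eta=c$ and $\dot\beta=c+\langle e_1,h\rangle=b$. Every velocity is thus attained.

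Finally, for every $j$ and small $b,c$, the density $1+ce_j(x_2)+(b-c)e_1(x_1)e_j(x_2)$ belongs to $\mathcal P$ and has parameters $(b,c)$. ∎

For the next two corollaries, fix a $\Sigma^1_1$-complete set $I$ and the pair constructed in this proof.

**Corollary 1 (Coordinate submodels that cannot be computed).** For infinitely many $j$, local product structure holds in the scalar problem, but no $\beta$-coordinate submodel has a hyperarithmetical score. In particular, none has a computable score.

*Proof.* Consider the following relation between $j$ and $s\in L_2$: the operators $S_{ab}$ at the assigned pairs solve the system, and $\langle e_1,S_{12}e_j\rangle=1$. It is arithmetical, since these operators are computable from a code for $s$ in Hilbert–Schmidt norm. Let $I'$ be the set of $j$ for which some hyperarithmetical $s$ satisfies it.

An existential quantifier restricted to hyperarithmetical sequences preserves $\Pi^1_1$ (Kleene, 1959; Moschovakis, 2009, Theorem 4D.3). Hence $I'$ is $\Pi^1_1$. Proposition 2 gives $I'\subset I$. As $I$ is not $\Pi^1_1$, the set $I\setminus I'$ is infinite. By Proposition 1 and (14), every $\beta$-coordinate score satisfies the relation. For $j\in I\setminus I'$, no such score is hyperarithmetical. ∎

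One could hope to avoid these difficulties by weakening local product structure. The next result shows that they belong to the conclusions of the equivalence as well.

**Corollary 2 (Both directions of the equivalence).** For each $j$:

1. In the scalar problem, every influence moment is Neyman orthogonal if and only if $j\in I$. Likewise, every influence moment has $G=-1$ if and only if $j\in I$.
2. The functional $\gamma(P)=|\mathbb E_P[e_1(X_1)Y]|$ is Lipschitz in Hellinger distance. It has a correctly specified estimating function, affine in its parameters, that is Neyman orthogonal at $P_0$ with $G=-1$. It is pathwise differentiable at $P_0$ if and only if $j\notin I$.

*Proof.* For $j\in I$, the submodels of Lemma 3 meet the conditions of the theorem of CKB stated in Section 2.1. For $j\notin I$, consider
$$m=Y+2e_1(X_1)Y-2\beta+\eta .$$
This is correctly specified. At $(\beta_0,\eta_0)=(0,0)$ it is an influence function, because (14) vanishes for every score. Its derivatives in $\eta$ and $\beta$ are $1$ and $-2$. This proves Part 1.

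For Part 2, the Lipschitz property holds because $e_1(X_1)Y$ is bounded. Take the real nuisance $\lambda(P)=\operatorname{sign}\mathbb E_P[e_1(X_1)Y]$ and the estimating function $\lambda e_1(X_1)Y-\gamma$. Its expected derivative in $\lambda$ is $\mathbb E_0[e_1(X_1)Y]=0$. If $j\notin I$, then $\gamma(P_t)=o(t)$ along every regular submodel. If $j\in I$, then $\gamma(P_t)=|t|+o(t)$ along a $\beta$-coordinate submodel. ∎

**Remark 2 (The forward direction).** The functional $\gamma$ satisfies every hypothesis of Theorem 1 of CKB that does not mention submodels. Corollary 2 therefore rules out any arithmetical condition which, added to those hypotheses, is necessary and sufficient for pathwise differentiability.

### 3.4 A Function-Valued Nuisance

With a scalar nuisance, only one nuisance direction needs to be checked. For regression functions, the quantifier over directions adds a further level of complexity.

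**Theorem 2 (The regression problem is $\Pi^1_2$-complete).** A set $I$ of positive integers is $\Pi^1_2$ if and only if there is an explicit pair for which
$$I=\{j:\text{local product structure holds at }P_0\text{ in the }j\text{th regression problem}\}.$$
The pair can be chosen so that, for every $j$, the parameters are locally variation independent and
$$m=\{D-\eta_D(X_1)\}\{Y-\eta_Y(X_1)\}-\beta$$
is a Neyman orthogonal influence moment.

*Proof.* One direction is again Lemma 2. For the other, write $I$ as in (1), apply Proposition 2 to $\mathcal A$, and realize the system by Proposition 1. Both parameters vanish at $P_0$.

Suppose $j\in I$, and fix a velocity $(b,(h_D,h_Y))$. Put $c=\int h_Y$ and $h=h_Y-c$. Any sequence compatible with $h$ has $(j,\alpha)\in\mathcal A$, so there is a bounded solution with $Q=h\otimes e_j$. Apply Lemma 3 with $w=h_D(x_1)+be_j(x_2)$. Then, uniformly,
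$$\eta_{Y,t}=th_Y+O(t^2),\qquad\eta_{D,t}=th_D+tb\,\eta_{Y,t}=th_D+O(t^2).$$
Moreover,
$$\beta(P_t)=t\,\mathbb E_t[h_D(X_1)Y+bY^2]-\mathbb E_t[\eta_{D,t}\eta_{Y,t}]=tb+O(t^2).$$
Every velocity is attained, so local product structure holds.

Suppose $j\notin I$, and choose $\alpha$ with $(j,\alpha)\notin\mathcal A$. Define $h=\sum_nh_ne_n$ by $h_1=1$ and
$$h_{n+1}=\begin{cases}h_n/2&\text{if }\alpha_n=1,\\h_n/8&\text{if }\alpha_n=0.\end{cases}$$
Then $h$ is bounded, and $\alpha$ is the only sequence compatible with it. Assume that a regular submodel has velocity $(0,(0,h))$. For bounded $f$ with integral zero,
$$\mathbb E_t[f(X_1)Y]=\mathbb E_t[f(X_1)\eta_{Y,t}(X_1)]=t\langle f,h\rangle+o(t).$$
The left side has derivative $\langle f,S_{12}e_j\rangle$, so $S_{12}e_j=h\ne0$. Part 1 of the two propositions gives $(j,\alpha)\in\mathcal A$, a contradiction.

For variation independence, take small $c,\eta_D,\eta_Y$. The density
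$$1+\eta_D(x_1)e_1(x_0)+\eta_Y(x_1)e_j(x_2)+c\,e_1(x_0)e_j(x_2)$$
belongs to $\mathcal P$. It has nuisance $(\eta_D,\eta_Y)$ and target $c-\int\eta_D\eta_Y$.

Finally, $m$ is correctly specified and quadratic in the nuisance. It is orthogonal because $\mathbb E_0[m(Z;0,\eta)]=\int\eta_D\eta_Y$. Along any regular submodel, Lemma 1 gives
$$\mathbb E_t[\eta_{D,t}\eta_{Y,t}]=\langle U_t^{0,\{1\}}e_1,U_t^{2,\{1\}}e_j\rangle+\mathbb E_tD\,\mathbb E_tY=O(t^2).$$
Hence $\dot\beta=\mathbb E_0[DYs]$, and $m(Z;0,0)=DY$ is an influence function. ∎

**Remark 3 (Bounded densities and scores).** The nonexistence arguments cover all regular submodels of $\mathcal P$. The submodels we construct have bounded scores and stay uniformly close to $p_0$. Both lower bounds therefore remain valid if all densities are confined to $[1/2,3/2]$, or if coordinate scores are required to be bounded.

## 4 Discussion

We have found the exact logical complexity of local product structure for two estimation problems in conditional independence models. The results give a negative answer to the most general form of the question raised by CKB. No procedure decides whether coordinate submodels exist, and none computes their scores whenever they do exist. This is so even though, in the models of Theorem 2, variation independence always holds and the usual moment is orthogonal by a one-line calculation.

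The scope of the lower bounds is limited in two ways. The models have many variables and are not proposed for data analysis. In addition, the truth has many exact independences, which is what makes the quadratic equations (4) binding. Positive results remain available for narrower classes. In the nonparametric model, for example, finitely many pathwise differentiable parameters have local product structure exactly when their influence functions are linearly independent, since bounded scores form a dense linear subspace.

It would be useful to know whether the condition is decidable for the Markov model of a single undirected or mixed graph, and whether hardness can persist on an open set of distributions in a conditional independence model.

## A Proofs of Lemmas

### A.1 Proof of Lemma 1

For fixed $x_C$, regard $v_t=\sqrt{p_t(x_C,\cdot)}$ as an element of $L_2$ of the remaining coordinates. On that space define
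$$\Phi(v)=\frac{\int f(x_i)v^2}{\|v\|},\qquad\Phi(0)=0 .$$
The map is continuous, and away from zero
$$D\Phi(v)[w]=\frac{2\int fvw}{\|v\|}-\frac{\langle v,w\rangle\int fv^2}{\|v\|^3}.$$
It is therefore Lipschitz with constant $3\|f\|_\infty$. We have
$$U_t^{i,C}f=\Phi(v_t)-\|v_t\|\,\mathbb E_tf(X_i),\qquad\|v_0\|=1 .$$
Since $\sqrt{p_t}\to\sqrt{p_0}$ in $L_2$, the first claim follows.

Now suppose $\Phi(v_0)=0$. By the Lipschitz bound, replacing $v_t$ with $v_0+tsv_0/2$ changes $\Phi(v_t)$ by $o(t)$ in $L_2(dx_C)$. For almost every $x_C$,
$$t^{-1}\Phi(v_0+tsv_0/2)\to D\Phi(v_0)[sv_0/2]=\mathbb E_0[f(X_i)s\mid X_C].$$
The quotients are dominated by $\frac32\|f\|_\infty\|sv_0\|$, which is square integrable in $x_C$. Convergence thus holds in $L_2$. Finally, $t^{-1}\mathbb E_tf(X_i)\to\mathbb E_0[f(X_i)s]$ and $\|v_t\|\to1$ in $L_2$. ∎

### A.2 Proof of Lemma 2

Write $\vartheta=(\beta,\eta)$. A regular submodel with velocity $\dot\vartheta$ exists if and only if there are $s\in L_2^0(P_0)$ and distributions $P^{(k)}\in\mathcal P$, indexed by nonzero integers, such that
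$$k\big(\sqrt{p^{(k)}}-\sqrt{p_0}\big)\to\tfrac12s\sqrt{p_0},\qquad k\{\vartheta(P^{(k)})-\vartheta(P_0)\}\to\dot\vartheta\qquad(|k|\to\infty).\tag{15}$$
For necessity, take $t=1/k$ for large $|k|$. For sufficiency, set $P_t=P^{(\lfloor1/t\rfloor)}$ for small $t\neq0$ and use $t\lfloor1/t\rfloor\to1$.

Code $s$ and all the root densities by a single sequence of integers. Being such a code is arithmetical. We claim that membership in $\mathcal P$ and (15) are arithmetical too. It suffices to express them, using limits and integer quantifiers, through continuous functions on $L_2$ that are computable on rational step functions.

A statement $X_a\perp X_b\mid X_C$ holds exactly when
$$\int\min\{1,\,|p_{abC}\,p_C-p_{aC}\,p_{bC}|\}=0,$$
and the left side is such a function of $\sqrt p$. The same is true of $L_2$ distances and of the parameters of the scalar problem.

For the regression problem, let $p_{X_1}$ be the density of $X_1$. Let $n_Y$ and $n_D$ be the integrals of $Yp$ and $Dp$ over all coordinates except $x_1$. For a dyadic interval $B$,
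$$\int_B\eta_Y=\lim_{l\to\infty}\int_B\frac{n_Y}{p_{X_1}+1/l},\qquad\beta=\int DYp-\lim_{l\to\infty}\int\frac{n_Dn_Y}{p_{X_1}+1/l},$$
and similarly for $\eta_D$. Also, $\|f\|_\infty\le\epsilon$ exactly when $|\int_Bf|\le\epsilon|B|$ for all dyadic $B$. This proves the claim.

The existence of a submodel with a given velocity is therefore $\Sigma^1_1$, uniformly in $j$ and in a code for the velocity. In the scalar problem, rescaling $t$ reduces Definition 1 to the velocities $(1,0)$ and $(0,1)$, so the condition is $\Sigma^1_1$. In the regression problem, we add a universal quantifier over codes of essentially bounded $h_D,h_Y\in L_2$. This gives a $\Pi^1_2$ condition. ∎

### A.3 Proof of Lemma 3

Let $p_t=p_0+tp'+t^2p''$ be the path from Proposition 1. For small $t$, the map
$$\psi_t(y)=y+tc\int_0^ye_j$$
is an increasing smooth bijection of $[0,1]$. Let $\Psi_t$ apply it to the coordinate $x_2$ alone, and put
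$$q_t(x)=p_t(\Psi_tx)\,\{1+tce_j(x_2)\}\,\{1+te_1(x_0)w(x_1,x_2)\}.$$
The first two factors give the law obtained by replacing $X_2$ with $\psi_t^{-1}(X_2)$, which preserves conditional independences. The third is a conditional density for $X_0$, which appears in no statement. Hence $q_t\in\mathcal P$.

Since $p_0$ is Lipschitz and piecewise polynomial, $(p_0\circ\Psi_t-p_0)/t$ is bounded and converges almost everywhere. Also $p'\circ\Psi_t\to p'$ in $L_2$, as one sees by approximating $p'$ with continuous functions. Thus $(q_t-p_0)/t$ is uniformly bounded and has an $L_2$ limit $\dot q$. Dividing by $\sqrt{q_t}+\sqrt{p_0}$ shows that the submodel is regular, with bounded score $\dot q/p_0$.

The density of $(X_1,X_2)$ is
$$\{1+th(x_1)e_j(\psi_t(x_2))\}\,\psi_t'(x_2).$$
Integrating over $x_2$ shows that $X_1$ is uniform. Integrating against $e_j(x_2)$ gives $tc+th(x_1)+O(t^2)$, uniformly in $x_1$. The last factor of $q_t$ gives $\mathbb E_t[D\mid X_1,X_2]=t\,w(X_1,X_2)$. ∎
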